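\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Tight Super-Exponential Regret for UCT, AlphaGo and Variants,\\ With and Without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the lower bounds of \citet{orseau2024} for trees of depth $D$ with rewards in $[0,1]$, and we prove matching upper bounds.
With deterministic rewards, their $\exp_2(\exp_2(D-O(\log D)))$ regret for Polynomial UCT and AlphaZero becomes $\exp_2(\exp_2(D-O(1)))$, and their tower of exponentials for UCT reaches height $D-O(1)$.
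A single Bernoulli reward reverses the sign of the logarithmic term: Polynomial UCT and AlphaZero can then have $\exp_2(\exp_2(D+\log_2 D-o(1)))$ expected regret.
For UCT with stochastic rewards and any fixed $D\ge2$, the worst-case expected regret after $t$ trajectories is $t/(\ln\cdots\ln t)^{4+o(1)}$, with $D-1$ logarithms.
In particular, the convergence rate originally stated for UCT fails already at depth~2.
\end{abstract}

\section{Introduction}

We describe a new chain environment, then bound the regret $R_t$ from both sides for Polynomial UCT (Theorem~\ref{thm:poly}), AlphaZero (Theorem~\ref{thm:az}) and UCT (Theorems~\ref{thm:uctdet} and~\ref{thm:uctsto}).

The table compares the results with those of \citet{orseau2024}, the strongest earlier lower bounds we know of.
In its first row, $\tau$ is the smallest number such that $\E R_t\le\tau^\alpha t^{1-\alpha}$ for all $t$ and all environments of depth $D$, where $\alpha=1/4$ for Polynomial UCT and $\alpha=1/2$ for AlphaZero with a uniform prior.
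We write $\exp_2(x)=2^x$, and $f^{(j)}$ for the $j$-fold iterate of $f$.

\begin{center}\small
\begin{tabular}{l|c|c|c}
 & Earlier & Deterministic & Stochastic\\\hline
Poly.\ UCT, AlphaZero & $\log_2\log_2\tau$ & $\log_2\log_2\tau$ & $\log_2\log_2\tau$\\
 & $\ge D-O(\log D)$ & $=D\pm O(1)$ & $=D+\log_2D\pm O(1/D)$\\\hline
UCT & tower of height & tower of height & $\sup\E R_t$\\
 & $\ge D-O(\log D)$ & $D\pm O(1)$ & $=t/(\ln^{(D-1)}t)^{4+o(1)}$
\end{tabular}
\end{center}

\section{The geometric chain environment}

An \emph{environment of depth $D$} is a tree whose inner nodes have two children and whose terminal states lie at depths between $1$ and $D$.
Each terminal state holds its own i.i.d.\ sequence of rewards in $[0,1]$ and returns the next one at each visit.
The environment is \emph{deterministic} if each of these sequences is constant.

A \emph{chain} of length $L$ is given by numbers $0\le r_0<r_1<\dots<r_L\le1$ and by a subtree, the \emph{tail}; see Figure~\ref{fig:chain}.
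We number its nodes from the bottom, so that $v_L$ is the root and $v_0$ is the root of the tail.
From $v_j$ with $j\ge1$, action 1 goes to $v_{j-1}$, and action 2 goes to a terminal state $v_j'$ with constant reward $r_j$.
The \emph{gaps} are $\delta_j=r_j-r_{j-1}$.
The \emph{geometric chain} has
\[
r_j=\tfrac12-2^{-j-1},\qquad\text{so that}\qquad r_0=0,\quad\delta_j=2^{-j-1}.
\]
We attach one of two tails to it.
\begin{itemize}
\item The \emph{flat tail} of depth $H$ pays 1 after $H$ consecutive actions 1, and terminates with reward 0 as soon as action 2 is played. The total depth is $D=L+H$.
\item The \emph{coin tail} is one terminal state with Bernoulli$(3/4)$ rewards. The total depth is $D=L$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[nd/.style={circle,draw,minimum size=7mm,inner sep=0pt},
                    lf/.style={circle,draw,minimum size=4mm}]
\node[nd] (a) at (0,0) {$v_L$};
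\node (b) at (1.8,0) {$\cdots$};
\node[nd] (c) at (3.6,0) {$v_3$};
\node[nd] (d) at (5.4,0) {$v_2$};
\node[nd] (e) at (7.2,0) {$v_1$};
\node[draw,minimum height=7mm] (f) at (9.4,0) {$v_0$ (tail)};
\foreach \x/\y in {a/b,b/c,c/d,d/e,e/f} {\draw (\x) -- node[above] {1} (\y);}
\node[lf,label=below:{$1/2-2^{-L-1}$}] (a2) at (0,-1.3) {};
\node[lf,label=below:{$7/16$}] (c2) at (3.6,-1.3) {};
\node[lf,label=below:{$3/8$}] (d2) at (5.4,-1.3) {};
\node[lf,label=below:{$1/4$}] (e2) at (7.2,-1.3) {};
\foreach \x in {a,c,d,e} {\draw (\x) -- node[right] {2} (\x2);}
\end{tikzpicture}
\caption{The geometric chain, with actions on the edges and rewards under the terminal states.}
\label{fig:chain}
\end{figure}

\begin{remark}
The construction modifies the $D$-chain of \citet{coquelin2007}, all of whose gaps are $1/D$.
On that chain, \citet{orseau2024} spend $\Theta(\log D)$ levels doubling the visit counts until such small gaps have an effect.
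Here the gaps near the tail are constants, and they become small only where the counts are already huge.
Remark~\ref{rem:dchain} shows that a change of environment is necessary.
\end{remark}

\section{Polynomial UCT lower and upper bounds}\label{sec:poly}

As in Algorithm 1 of \citet{coquelin2007}, each trajectory descends from the root to a terminal state and collects one reward.
At a node with $N$ earlier visits, it moves to a child $i$ that maximizes
\[
B_i=X_i+b_i(N,m),
\]
where $m$ is the number of earlier trajectories through $i$ and $X_i$ is their mean reward.
Every bonus $b_i$ below is nonnegative and nondecreasing in $N$.
Polynomial UCT uses
\[
b_i(N,m)=N^{1/4}/\sqrt m,\qquad\text{with $B_i=+\infty$ if $m=0$.}
\]
Let $\mu$ be the largest mean reward of a terminal state.
The regret $R_t$ is $t\mu$ minus the sum of the first $t$ rewards.
Its expectation is unchanged if each reward is replaced by the mean of the state that produced it.

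Ties may be broken arbitrarily, with one exception.
In the lower bounds that use the flat tail, the first visit to the parent of the reward 1 must take action 2.
This holds under the rule of \citet{orseau2024}, and with probability $1/2$ under uniformly random tie breaking.

\paragraph{Lower bounds.}
Following \citet{coquelin2007}, we examine one trajectory that runs down the whole chain.
Take any chain and any $k\ge1$, and suppose that
\begin{equation}\label{eq:unlucky}
\text{the first $k$ rewards obtained in the tail have mean at most $r_0$.}
\end{equation}
Let trajectory $T+1$ be the one that makes the $(k+1)$th visit to the tail.
(If there is none, then $T=\infty$ and our lower bounds on $T$ are trivial.)
Let $m_j$ be the number of visits to $v_j$ during the first $T$ trajectories, so that $k=m_0\le m_1\le\dots\le m_L=T$.

By \eqref{eq:unlucky}, the empirical mean at $v_{j-1}$ is then at most $r_{j-1}$.
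Yet trajectory $T+1$ prefers $v_{j-1}$ to $v'_j$.
The state $v_j'$ must have been visited before, since otherwise its $B$-value would be infinite, so its $B$-value is at least $r_j$.
Therefore
\begin{equation}\label{eq:key}
b_{v_{j-1}}(m_j,m_{j-1})\ge\delta_j\qquad(1\le j\le L).
\end{equation}
On the geometric chain this reads $\log_2m_j\ge2\log_2m_{j-1}-4(j+1)$.
Equivalently, $z_j=\log_2m_j-4(j+3)$ satisfies $z_j\ge2z_{j-1}$.
Hence
\begin{equation}\label{eq:polyT}
\log_2T\ge z_L\ge2^Lz_0=2^L(\log_2k-12).
\end{equation}
The role of the tail is to make $k$ large.

For the flat tail we use the doubling argument of \citet{orseau2024}.
Consider the first trajectory that obtains the reward 1, and let $k$ be the number of earlier visits to the tail.
They all returned 0, so \eqref{eq:unlucky} holds.
The last inner node of the tail has at least one earlier visit.
At each of the $H-1$ tail nodes above it, the trajectory prefers a child with mean 0 and $m\ge1$ visits to a terminal state with $m'$ visits.
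If $m'<m$, the terminal state would have the strictly larger $B$-value.
So $m'\ge m$, and the count at least doubles at each level.
Since all rewards other than 1 are below $1/2$, we get
\begin{equation}\label{eq:flat}
k\ge2^{H-1},\qquad\text{and}\qquad R_t\ge t/2\quad\text{for all }t\le T.
\end{equation}
With $H=14$, \eqref{eq:polyT} gives $T\ge\exp_2(\exp_2(D-14))$.

For the coin tail we choose $k=2^D$, with $D\ge2$.
Then \eqref{eq:unlucky} has probability $4^{-k}$.
Suppose that $t\ge2k$ is a fixed integer such that \eqref{eq:unlucky} implies $T\ge t$.
On that event at least $t/2$ of the first $t$ trajectories end in states with mean below $\mu-1/4$, so
\begin{equation}\label{eq:coin}
\E R_t\ge4^{-k}\,t/8\ge t\exp_2(-3\cdot2^D).
\end{equation}
By \eqref{eq:polyT}, for $D\ge13$ we may take $t=\exp_2(2^D(D-12))$.

\paragraph{Upper bounds.}
Fix a terminal state $u_0$ of mean $\mu$, and let $u_1,u_2,\dots$ be its successive ancestors, of which there are at most $D$.
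Let $\rho_h(m)$ be $m\mu$ minus the sum of the first $m$ rewards obtained through $u_h$.
Thus $\rho_h(m)\le m$, and $\rho_h(t)=R_t$ when $u_h$ is the root.
For $h=0$ this is defined for all $m$ by the reward sequence of $u_0$; for $h\ge1$ we only consider counts that occur in the run.

We pass regret bounds up the tree one level at a time, as \citet{coquelin2007} and \citet{shah2019} do for algorithms whose bonuses are tuned to each depth.
Without such tuning, $B_{u_h}$ need not be an upper bound on $\mu$.
The next lemma measures what the shortfall costs.
It holds for every realization of the rewards and needs no assumption on the rest of the tree.

\begin{lemma}\label{lem:level}
Let $\varphi\ge0$ be nonincreasing.
Suppose that $B_{u_h}\ge\mu-\varphi(N)$ whenever $u_{h+1}$ is entered after $N\ge1$ earlier visits.
Then for each $N\ge1$ there are integers $k_1,k_2\ge0$ with $k_1+k_2\le N$ such that
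\[
\rho_{h+1}(N)\le2+\sum_{i:\,k_i\ge1}k_i\big(b_i(N,k_i)+\varphi(k_i)\big),
\]
where $i$ ranges over the two children of $u_{h+1}$.
\end{lemma}
\begin{proof}
Consider the first $N$ visits to $u_{h+1}$.
If none goes to child $i$, put $k_i=0$.
Otherwise let $k_i+1$ be the number that do.
The last of them adds at most 1 to $\rho_{h+1}(N)$.
It was made after $N'$ visits to $u_{h+1}$, where $k_i\le N'<N$.
If $k_i\ge1$, then at that moment $X_i+b_i(N',k_i)\ge B_{u_h}\ge\mu-\varphi(N')$.
So the preceding $k_i$ visits add $k_i(\mu-X_i)\le k_i(b_i(N,k_i)+\varphi(k_i))$.
\end{proof}

Suppose that $\rho_h(m)\le am^{3/4}$ for all $m$, where $a\ge3$.
Minimizing a quadratic in $m^{-1/4}$ gives
\[
B_{u_h}\ge\mu-am^{-1/4}+N^{1/4}m^{-1/2}\ge\mu-\frac{a^2}{4N^{1/4}},
\]
and the final bound also holds for $m=0$.
Lemma~\ref{lem:level} then yields
\[
\rho_{h+1}(N)\le2+2(1+a^2/4)N^{3/4}\le a^2N^{3/4}.
\]
Each level thus at most squares the constant.
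With $p=2^D$ and $x_+=\max(x,0)$,
\begin{equation}\label{eq:polyup}
R_t\le\max(3,Z)^p\,t^{3/4},\qquad\text{where }Z=\sup_{m\ge1}\frac{\rho_0(m)_+}{m^{3/4}}.
\end{equation}
In a deterministic environment $Z=0$.

In general we use the maximal inequality of \citet{hoeffding1963}.
For real $M\ge1$, the variable $W_M=\max_{m\le M}\rho_0(m)_+/\sqrt M$ satisfies
\begin{equation}\label{eq:hoeff}
\Prob(W_M\ge x)\le e^{-2x^2}\quad(x>0),
\qquad
\E W_M^q\le\frac{\Gamma(q/2+1)}{2^{q/2}}\le\Big(\frac q4\Big)^{q/2}\quad(q\ge2),
\end{equation}
where the second bound follows by integrating the first.
Let $D\ge7$ and $q=p/2+4\le p$.
Since $\rho_0(m)\le m$, we have $(\rho_0(m)_+/m^{3/4})^p\le W_m^q\,m^{p/4-q/2}=W_m^q/m^2$.
Summing over $m$,
\[
\E Z^p\le2(p/4)^{p/4+2}\le p^{p/4}/2.
\]
Also $3^p\le p^{p/4}/2$, because $p\ge128$.
So \eqref{eq:polyup} gives $\E R_t\le p^{p/4}t^{3/4}$, and we have proved the following.

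\begin{theorem}[Polynomial UCT]\label{thm:poly}
Let $D\ge14$.
\begin{enumerate}
\item[(a)] Some deterministic environment of depth $D$ has $R_t\ge t/2$ for all $t\le\exp_2(\exp_2(D-14))$, and none of these trajectories reaches its best reward.
Every deterministic environment of depth $D$ has $R_t\le3^{2^D}t^{3/4}$ for all $t$.
\item[(b)] Some environment of depth $D$ with a single random terminal state has
\[
\E R_t\ge\exp_2\big(2^D(D-15)\big)\qquad\text{at }t=\exp_2\big(2^D(D-12)\big).
\]
Every environment of depth $D$ has $\E R_t\le\exp_2(2^DD/4)\,t^{3/4}$ for all $t$.
Hence, with stochastic rewards, $2^D(D-24)\le\log_2\tau\le2^DD$.
\end{enumerate}
\end{theorem}

At $D=30$, part (a) requires $2^{65536}$ trajectories, where the formula of \citet{orseau2024} gives $2^{256}$.
With the coin tail, depth 16 is enough for an expected regret of $2^{65536}$.

\begin{remark}\label{rem:dchain}
On the original $D$-chain, with ties going to action 2, Polynomial UCT finds the reward 1 within $\exp_2(\exp_2(D-\Omega(\log D)))$ trajectories.
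So no analysis of that environment could give part (a).

To see this, recall that action 2 at depth $d$ pays $1-(d+1)/D$ there, and consider the run until just before the reward 1 is found.
At any node, the counts $m$ and $m'$ of actions 1 and 2 always satisfy $m\le m'$, because action 1 is taken only when $m<m'$.
At least half of the visits to each node therefore leave the chain at once, and the means of two siblings differ by at most $\sum_{i\ge0}2^{-i}/D=2/D$.

Now take the final counts at a node with $m\ge1$.
If $m'-1>4m$, the last choice of action 2 shows that $(m'-1)^{1/4}/(2\sqrt m)\le2/D$.
In all cases, then, $m+m'\le6m\max(1,64m/D^4)$.
So the rescaled count $x=384m/D^4$ grows to at most $\max(6x,x^2)$ from one level to the next.
It equals $384/D^4$ at the last inner node, so it stays below 6 for $\Omega(\log D)$ levels.
After that, the bound 6 is squared once per level.
\end{remark}

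\section{AlphaZero lower and upper bounds}

The selection rule of AlphaGo and AlphaZero \citep{silver2016,silver2017} has the bonus
\[
b_i(N,m)=c_i\frac{\sqrt N}{m+1},\qquad c_i=c_{\text{puct}}P_i,
\]
where $P_i$ is the prior weight of child $i$.
Like \citet{orseau2024}, we take the action value to be the empirical mean $X_i$.
Unvisited children share a fixed default value $X_i\in[0,1]$.
Let $C\ge1$ be such that $1/C\le c_i\le C$ throughout the tree, and put $s=\lceil2\log_2C\rceil$.
Their assumption of a uniform prior is needed only for the flat tail.

\paragraph{Lower bounds.}
Unvisited children now have finite $B$-values, so before using \eqref{eq:key} we must check that $v'_j$ has been visited.
Consider the geometric chain with $k\ge4C^2$.
If $v'_j$ were unvisited, then $m_j=m_{j-1}\ge4C^2$, and
\[
B_{v'_j}\ge\frac{\sqrt{m_j}}C\ge2>\frac12+\frac C{\sqrt{m_j}}\ge B_{v_{j-1}},
\]
which contradicts the choice made by trajectory $T+1$.
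So \eqref{eq:key} holds, and it gives $\log_2m_j\ge2\log_2m_{j-1}-2(j+1)-s$.
This time $z_j=\log_2m_j-2(j+3)-s$ satisfies $z_j\ge2z_{j-1}$, whence
\[
\log_2T\ge2^L(\log_2k-6-s).
\]
Under a uniform prior the proof of \eqref{eq:flat} is unchanged, and $H=8+s$ gives $T\ge\exp_2(\exp_2(D-8-s))$.
Under any prior, and for $D\ge8+s$, \eqref{eq:coin} applies with $t=\exp_2(2^D(D-6-s))$.
In both cases $k\ge2^{7+s}\ge4C^2$, as required.

\paragraph{Upper bounds.}
With noise, $\sup_m\rho_0(m)/\sqrt m$ is infinite, so we let the exponent vary slightly from level to level.
Stop the run after $t$ trajectories.
Suppose that, for some $a\ge1$ and $\beta\in[1/2,2/3]$,
\begin{equation}\label{eq:azhyp}
\frac{\rho_h(m)}m\le\frac a{\sqrt t}\Big(\frac tm\Big)^\beta\qquad(1\le m\le t).
\end{equation}
Put $\lambda=\beta/(1-\beta)\in[1,2]$ and
\[
\varphi(N)=\frac{a(2Ca)^\lambda}{\sqrt t}\Big(\frac tN\Big)^{\lambda/2},
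\qquad\text{so that }\varphi(N)\ge\frac{2C}{\sqrt N}\text{ for }N\le t.
\]
We check that $B_{u_h}\ge\mu-\varphi(N)$.
If $u_h$ is unvisited, then $B_{u_h}\ge\sqrt N/C\ge1-C/(4\sqrt N)$, which suffices.
If it has $m\ge1$ visits, its bonus is at least $\sqrt N/(2Cm)$.
By \eqref{eq:azhyp}, we then have $B_{u_h}\ge\mu$ unless $(t/m)^{1-\beta}<2Ca\sqrt{t/N}$.
In that remaining case the right side of \eqref{eq:azhyp} is at most $\varphi(N)$.

Since $N\varphi(N)$ is nondecreasing, Lemma~\ref{lem:level} gives
\[
\rho_{h+1}(N)\le2+2C\sqrt N+2N\varphi(N)\le4N\varphi(N).
\]
So \eqref{eq:azhyp} holds at level $h+1$ with $\beta'=\lambda/2$ and $a'=4a(2Ca)^\lambda$.
These satisfy
\begin{equation}\label{eq:azrec}
2-\frac1{\beta'}=2\Big(2-\frac1\beta\Big),\qquad
8Ca'\le(8Ca)^{1+\lambda}=(8Ca)^{2\beta'/\beta}.
\end{equation}
In a deterministic environment we start from $a=1$ and $\beta=1/2$, and obtain $R_t\le(8C)^{2^D}\sqrt t$.

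In general we use $\beta_h=1/(2-2^{h-D}/D)$ at level $h$.
This sequence follows \eqref{eq:azrec} and lies in $[1/2,2/3]$ for $h<D$.
At level 0, \eqref{eq:azhyp} holds with $a=\max(1,Z)$, where now
\[
Z=\max_{m\le t}\frac{\rho_0(m)_+}{\sqrt m}\Big(\frac mt\Big)^\eta,
\qquad\eta=\beta_0-\frac12\ge\frac{2^{-D}}{4D}.
\]
The product of the exponents in \eqref{eq:azrec} telescopes to at most $2^D\beta_D/\beta_0\le p$, where $p=2^D(1+1/D)$.
Hence $R_t\le(8C\max(1,Z))^p\sqrt t$.

The terms of $Z$ with $2^{-j-1}t<m\le2^{-j}t$ are at most $2^{-j\eta}\sqrt2\,W_{2^{-j}t}$.
From \eqref{eq:hoeff}, $\eta p\ge1/(4D)$ and $p/2\le2^D$, we get
\[
\E Z^p\le(p/2)^{p/2}\sum_{j\ge0}2^{-j/(4D)}\le8D\cdot2^{Dp/2}.
\]
Therefore $\E R_t\le9D\exp_2(p(D+6+s)/2)\sqrt t$.
For $D\ge8+s$ we have $p(D+6+s)\le2^D(D+8+s)$ and $\log_2(9D)\le2^{D-1}$, which completes the proof of the following.

\begin{theorem}[AlphaZero]\label{thm:az}
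Let $D\ge8+s$.
\begin{enumerate}
\item[(a)] Under a uniform prior, some deterministic environment of depth $D$ has $R_t\ge t/2$ for all $t\le\exp_2(\exp_2(D-8-s))$, and none of these trajectories reaches its best reward.
Under any prior with $c_i\in[1/C,C]$, every deterministic environment of depth $D$ has $R_t\le(8C)^{2^D}\sqrt t$ for all $t$.
\item[(b)] Under any prior with $c_i\in[1/C,C]$, the geometric chain with the coin tail has
\[
\E R_t\ge\exp_2\big(2^D(D-9-s)\big)\qquad\text{at }t=\exp_2\big(2^D(D-6-s)\big),
\]
and every environment of depth $D$ has $\E R_t\le\exp_2(2^{D-1}(D+9+s))\sqrt t$ for all $t$.
Hence, with stochastic rewards, $2^D(D-12-s)\le\log_2\tau\le2^D(D+9+s)$.
\end{enumerate}
\end{theorem}

Take $c_{\text{puct}}=4$ and a uniform prior, so that $s=2$.
At $D=30$, part (a) gives $\exp_2(\exp_2(20))$, against $\exp_2(\exp_2(17))$ from the formula of \citet{orseau2024}.
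Part (b) gives an expected regret of $2^{4096}$ at depth 12.
It also applies, with $s=10$, to a prior that puts weight $0.99$ on the optimal action at every node.

\section{UCT lower and upper bounds}

UCT \citep{kocsis2006} has $b_i(N,m)=\sqrt{\kappa\ln N/m}$, with $B_i=+\infty$ if $m=0$.
The usual exploration constant is $\kappa=2$.
The proofs of \eqref{eq:key} and \eqref{eq:flat} carry over word for word.
Inequality \eqref{eq:key} and the conclusion of Lemma~\ref{lem:level} become
\begin{align}
m_j&\ge\exp\big(\delta_j^2\,m_{j-1}/\kappa\big),\label{eq:uctlow}\\
\rho_{h+1}(N)&\le2+\sqrt{2\kappa N\ln N}+\sum_{i:\,k_i\ge1}k_i\varphi(k_i).\label{eq:uctup}
\end{align}

\paragraph{Deterministic rewards.}
Let $\kappa=2$, and take the geometric chain with a flat tail of depth $H=10$.
Put $w_j=m_j/4^{j+3}$, so that $w_0\ge8$ by \eqref{eq:flat}.
From \eqref{eq:uctlow} we get $w_{j+1}\ge e^{2w_j}/4^{j+4}$, which is at least $e^{w_j}$ provided that $w_j\ge(j+4)\ln4$.
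This condition holds at $j=0$, and it persists because $e^w\ge w+\ln4$ for $w\ge1$.
Thus $T\ge w_L\ge\exp^{(D-10)}(8)$.

For the upper bound, fix $\varepsilon\in(0,1]$ and put $\varepsilon_h=(1-2^{-h})\varepsilon$.
Define $S_0=4\ln(12/\varepsilon)$ and $S_{h+1}=\exp(S_h)$.
Then $S_{h+1}\ge(12\cdot2^h/\varepsilon)^4$ for all $h\ge0$.
We show by induction that $\rho_h(m)\le\varepsilon_hm$ for all $m\ge S_h$.
The case $h=0$ holds because $\rho_0=0$.

Assume the claim at level $h$.
Once $N\ge\sqrt{S_{h+1}}$, any count $m<S_h$ gives $u_h$ a bonus of at least 1.
So we may take $\varphi(N)=1$ for $N<\sqrt{S_{h+1}}$, and $\varphi(N)=\varepsilon_h$ from there on.
For $N\ge S_{h+1}$, \eqref{eq:uctup} gives
\[
\rho_{h+1}(N)\le2+2\sqrt{N\ln N}+2\sqrt N+\varepsilon_hN
\le(6N^{-1/4}+\varepsilon_h)N\le\varepsilon_{h+1}N.
\]
This closes the induction and proves the following.

\begin{theorem}[UCT, deterministic rewards]\label{thm:uctdet}
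Let $\kappa=2$ and $D\ge10$.
Some deterministic environment of depth $D$ has $R_t\ge t/2$ for all $t\le\exp^{(D-10)}(8)$, and none of these trajectories reaches its best reward.
For each $\varepsilon\in(0,1]$, every deterministic environment of depth $D$ has $R_t\le\varepsilon t$ for all $t\ge\exp^{(D-1)}((12/\varepsilon)^4)$.
In particular, $R_t\le t/4$ for all $t\ge\exp^{(D+1)}(8)$.
\end{theorem}

At $D=30$ the lower bound has 20 exponentials, compared with 12 in \citet{orseau2024}.
On a fixed deterministic environment this phase is temporary.
\citet{li2026} prove $R_t=O(\log t)$ there, with gap-dependent constants, and they too use that the bonus of a neglected child eventually exceeds the range of the rewards.
With noise, as we now show, the expected regret stays almost linear forever.

\paragraph{Stochastic rewards: lower bound.}
In a single bandit, an unlucky start of the best arm gives the regret of UCB a polynomial tail \citep{audibert2009,fan2021}.
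Each further level of a chain exponentiates the duration of this accident without making it any less likely.

Fix $D\ge2$ and $\kappa>0$, and write $\ell_i=\ln^{(i)}t$, with $\ell_0=t$.
Fix also $\Delta\in(0,1/4]$.
Take the chain of length $D$ whose tail is one terminal state with Bernoulli$(1/2)$ rewards, and
\[
r_0=\tfrac12-\Delta,\qquad r_j=\tfrac12-\Delta^2/j\quad(1\le j\le D).
\]
Then $\delta_1=\Delta(1-\Delta)$, and $\delta_j\ge\Delta^2/D^2$ for $j\ge2$.
For large $t$, put
\[
K=\max(1,2\kappa D^4/\Delta^4),\qquad k=\big\lceil\kappa\ln(K\ell_{D-1})/\delta_1^2\big\rceil.
\]
On the event \eqref{eq:unlucky}, inequality \eqref{eq:uctlow} gives $m_1\ge K\ell_{D-1}$.
If $m_{j-1}\ge K\ell_{D-j+1}$ for some $2\le j\le D$, it also gives
\[
m_j\ge\exp(2\ell_{D-j+1})=\ell_{D-j}^2\ge K\ell_{D-j}.
\]
Hence $T=m_D\ge t$.
So at least $t-k$ of the first $t$ trajectories end in states with mean at most $\mu-\Delta^2/D$.

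By Stirling's formula for the binomial distribution, \eqref{eq:unlucky} has probability $\exp(-k(I(\Delta)+o(1)))$ as $k\to\infty$, where
\[
I(\Delta)=(\tfrac12-\Delta)\ln(1-2\Delta)+(\tfrac12+\Delta)\ln(1+2\Delta)=2\Delta^2+O(\Delta^4).
\]
Therefore, as $t\to\infty$,
\begin{equation}\label{eq:uctstolow}
\E R_t\ge t\,\ell_{D-1}^{-\gamma(\Delta)-o(1)},\qquad
\gamma(\Delta)=\frac{\kappa I(\Delta)}{\Delta^2(1-\Delta)^2}.
\end{equation}
The environment does not depend on $t$, and $\gamma(\Delta)\to2\kappa$ as $\Delta\to0$.

\paragraph{Stochastic rewards: upper bound.}
Fix $0<\gamma<2\kappa$, and choose $\theta>1$ with $\gamma<2\kappa/\theta$.
All asymptotic estimates below depend only on $D,\kappa,\gamma,\theta$, and not on the environment.
For an integer $M\ge2$, let $G$ be the event
\[
\rho_0(m)\le\sqrt{\kappa m\ln\max(m,M)}\qquad\text{for all }m\ge1.
\]
The usual peeling argument, which applies \eqref{eq:hoeff} to each range $\theta^j\le m<\theta^{j+1}$, gives
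\begin{equation}\label{eq:peel}
\Prob(G^c)\le\sum_{j\ge0}\max(\theta^j,M)^{-2\kappa/\theta}
=O(M^{-2\kappa/\theta}\ln M)=o(M^{-\gamma}).
\end{equation}
We claim that, on $G$ and for $h\ge1$,
\begin{equation}\label{eq:two}
\rho_h(m)\le A_h+m\psi_h(m),\qquad A_1=2+2M,\quad A_{h+1}=2+2\exp(4A_h/\kappa),
\end{equation}
where the functions $\psi_h$ take values in $[0,1]$ and depend only on $h$ and $\kappa$.

On $G$ we have $B_{u_0}\ge\mu$ whenever $N\ge M$.
Taking for $\varphi$ the indicator of $N<M$ in \eqref{eq:uctup} proves the claim for $h=1$, with $\psi_1(m)=\min(1,\sqrt{2\kappa\ln m/m})$.

Now assume \eqref{eq:two} at level $h$.
Since $\rho_h(m)\le m$ and $\min(1,x)\le\sqrt x$, we have $\rho_h(m)/m\le\sqrt{A_h/m}+\psi_h(m)$.
When $N\ge\exp(4A_h/\kappa)$, half of the bonus covers the first term.
Then $B_{u_h}\ge\mu-\varphi_h(N)$, where
\begin{equation}\label{eq:phih}
\varphi_h(N)=\sup_{m\ge1}\Big(\psi_h(m)-\tfrac12\sqrt{\kappa\ln N/m}\Big)_+
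\end{equation}
is nonincreasing in the real variable $N\ge1$.
Apply \eqref{eq:uctup} with $\varphi$ equal to $\varphi_h$ plus the indicator of $N<\exp(4A_h/\kappa)$.
Treating $k_i\le\sqrt N$ and $k_i>\sqrt N$ separately, we obtain \eqref{eq:two} at level $h+1$, with
\[
\psi_{h+1}(N)=\min\Big(1,\ \sqrt{2\kappa\ln N/N}+2/\sqrt N+\varphi_h(\sqrt N)\Big).
\]

Next we estimate $\psi_h$.
For $h=1$, a term of \eqref{eq:phih} is positive only if $m>N^{1/8}$.
As $\psi_1(m)=O(m^{-1/3})$, we get $\varphi_1(N)=O(N^{-1/24})$ and $\psi_2(N)=O(N^{-1/48})$.
For $h\ge2$, a term is positive only if $m>\kappa\ln N/4$, because $\psi_h\le1$.
By induction,
\[
\psi_h(N)=O\big((\ln^{(h-2)}N)^{-1/48}\big)\qquad(2\le h\le D).
\]
In particular, $\psi_h(t)=O(\exp(-\ell_{D-1}/48))$ for all $1\le h\le D$.

Finally, let $t$ be large and choose $M=\lfloor\kappa\ell_{D-1}/16\rfloor-1$, so that $A_1\le\kappa\ell_{D-1}/8$.
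If $A_h\le\kappa\ell_{D-h}/8$ with $h<D$, then
\[
A_{h+1}\le2+2\sqrt{\ell_{D-h-1}}\le\kappa\ell_{D-h-1}/8.
\]
The middle bound shows that $A_h=O(\sqrt t)$ for all $h\le D$.
We use \eqref{eq:two} at the root on $G$, and $R_t\le t$ outside $G$.
With \eqref{eq:peel} this gives
\[
\E R_t\le O(\sqrt t)+O\big(te^{-\ell_{D-1}/48}\big)+o\big(t\,\ell_{D-1}^{-\gamma}\big)
=o\big(t\,\ell_{D-1}^{-\gamma}\big).
\]
Together with \eqref{eq:uctstolow}, this determines the rate.

\begin{theorem}[UCT, stochastic rewards]\label{thm:uctsto}
Fix $D\ge2$ and $\kappa>0$.
As $t\to\infty$, the supremum over all environments of depth $D$ satisfies
\[
\sup\E R_t=\frac t{\big(\ln^{(D-1)}t\big)^{2\kappa+o(1)}}.
\]
Moreover, for each $\gamma>2\kappa$, one fixed environment with a single random terminal state has $\E R_t\ge t/(\ln^{(D-1)}t)^\gamma$ for all large $t$.
\end{theorem}

For $\kappa=2$, the worst case is $t/(\ln t)^{4+o(1)}$ at depth 2 and $t/(\ln\ln t)^{4+o(1)}$ at depth 3.

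\begin{remark}
The bias of the empirical mean at the root is $\E R_t/t$.
\citet{kocsis2006} state that it is $O(\log t/t)$ when the bonus is scaled by the horizon.
\citet{shah2019} showed that the proof is flawed, and analysed a polynomial bonus instead; see also \citet{chang2024}.
Theorem~\ref{thm:uctsto} shows that the statement cannot be repaired by any choice of exploration constant.
On a fixed tree with three terminal states, the bias decays more slowly than every negative power of $t$.
The theorem also shows that the bias does tend to zero, uniformly over the environments of a given depth.
\end{remark}

\end{document}
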